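# Empirical likelihood for missing response data without a covariate density: the exact tail condition for root-n inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a response mean when responses are missing at random and the covariate $Z$ takes values in $\mathbb R^D$. The selection probability is bounded away from zero and the errors have bounded conditional third moments. The selection probability and the regression function lie in Hölder balls of orders $r,s>0$ with $r+s>D/2$. Earlier efficiency results covering this whole range assume a compact support and a density bounded above and below, or related eigenvalue conditions. We show that only the tail of $Z$ matters. Over all covariate distributions with $P(\|Z\|>R)\le\tau(R)$, uniformly efficient inference is possible if and only if $\tau(R)=o(R^{-D}\log R)$. The root-$n$ rate is attainable if and only if $\tau(R)=O(R^{-D}\log R)$. For $\tau(R)=R^{-k}$ with $0<k<D$, the minimax rate is $(n\log n)^{-k/(D+k)}$. The method fits the regression function in a forward pass through the data and the inverse selection probability in a backward pass. It needs no bandwidth and no knowledge of $r$, $s$ or $\tau$, and it takes $O(n\log n)$ operations for fixed $D$. Under the first tail condition, its empirical log-likelihood ratio is asymptotically chi-squared.

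## 1. Introduction

In many medical and social studies the covariates are recorded for every subject but the response is not. The usual remedy combines regression imputation with inverse probability weighting. Both steps require smoothing, and the theory of smoothing usually assumes that the covariates fill a bounded region evenly. Real covariates are often unbounded, partly discrete or nearly collinear.

Let $(Z_i,Y_i,\delta_i)$, $1\le i\le n$, be independent copies of $(Z,Y,\delta)$. The covariate $Z\in\mathbb R^D$ is always observed, and $Y$ is observed when $\delta=1$. We assume that $Y$ is missing at random, so that $P(\delta=1\mid Z,Y)=p(Z)$. Write $a=1/p$, $b(z)=E(Y\mid Z=z)$ and $\theta=EY$. The variables

$$Y_i^*=b(Z_i)+\delta_i a(Z_i)\{Y_i-b(Z_i)\}\tag{1.1}$$

have mean $\theta$. Their variance $V=E\{\operatorname{var}(Y\mid Z)/p(Z)\}+\operatorname{var}b(Z)$ is the nonparametric efficiency bound [5,15]. Let $r$ and $s$ be the Hölder orders of $p$ and $b$.

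Xue and Xue [20] built an empirical likelihood from estimates of (1.1) when $b$ is partially linear. They obtained a chi-squared limit without the adjustment factor of Wang et al. [17]. An unusual feature of their work is that a tail condition on $Z$ replaces the customary lower bound on its density. They require $r>D/2$ and a smooth density. For a tail of order $R^{-k}$, their conditions (C8) and (C10) also require $k>2rD/(2r-D)$. This raises the question of what must really be assumed about the covariate distribution.

Later work follows two lines. The first can avoid density assumptions but needs extra smoothness. Hirshberg and Wager [6] require a Donsker class for $b$, which for Hölder balls means $s>D/2$. The product condition of Chernozhukov et al. [3] becomes $rs>D^2/4$ at the usual regression rates. Bravo et al. [1] give a general theory of bias-corrected empirical likelihood under rate conditions on the nuisance estimators.

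The second line seeks minimal smoothness. Robins et al. [16] showed that the root-$n$ rate is impossible when $r+s<D/2$. Higher order influence functions [14] reach the range $r+s>D/2$. Liu et al. [10] removed all smoothness assumptions on the covariate density by using $U$-statistics whose order grows with $n$. Double cross-fitting [11,12] gives simpler estimators for related functionals or for part of the range. This line assumes a compact support and a density bounded above and below, or corresponding eigenvalue conditions on a basis.

We obtain the whole range $r+s>D/2$, $r,s>0$, without assuming that $Z$ has a density, and we find the exact condition on its tail. For the response mean we assume throughout that $p$ is bounded away from zero, together with moment bounds on the errors. There are two main results.

The first is a finite-sample bound that holds for every covariate distribution (Theorem 1). We estimate $b$ from the observations before $i$ and $a$ from those after $i$, using each observation once in each direction. The expectations of these fits can be computed exactly. No Gram matrix is inverted, so the bias from inversion, which higher order influence functions are designed to remove, never arises.

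The second concerns the class of covariate distributions whose tail is bounded by $\tau$. Uniformly efficient inference over this class is possible exactly when $\tau(R)=o(R^{-D}\log R)$ (Theorems 3 and 4). In particular, a bounded moment of order $D$ suffices, and no lower order does.

Several ingredients are known. The recursion is the least mean squares algorithm [18] with a kernel; see [4] for its use in regression and [2] for the energy inequality (A.3). The backward pass uses the least squares criterion for density ratios [9]. The benefit of fitting $a$ and $b$ on disjoint data is due to Newey and Robins [12]. Gaining a factor $\log n$ by polynomial approximation, and proving it optimal by matching moments, are familiar from entropy estimation [8,19]. Our lower bound adapts the one of Zeng et al. [21] for discrete covariates.

Section 2 presents the method and the finite-sample bound. Section 3 determines the tail condition. Section 4 treats the coefficients of the partially linear model, and Section 5 concludes. Appendix A contains the conditions and proofs.

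## 2. Empirical likelihood for the response mean

### 2.1. Imputation by two passes

Let $K$ be a measurable positive semidefinite kernel with $K(z,z)\le1$. Assume that its reproducing kernel Hilbert space $H$ is separable. Fix a step size $0<\eta\le1/2$. Starting from $\hat b_1=0$ and $\hat a_n=0$, define

$$\begin{aligned}
\hat b_{i+1}&=\hat b_i+\eta\,\delta_i\{Y_i-\hat b_i(Z_i)\}K(Z_i,\cdot),\\
\hat a_{i-1}&=\hat a_i+\eta\,\{1-\delta_i\hat a_i(Z_i)\}K(Z_i,\cdot).
\end{aligned}\tag{2.1}$$

Then $\hat b_i$, $\hat a_i$ and the $i$th observation are mutually independent. The imputed values and the estimator are

$$\hat Y_i=\hat b_i(Z_i)+\delta_i\hat a_i(Z_i)\{Y_i-\hat b_i(Z_i)\},\qquad \hat\theta=\frac1n\sum_{i=1}^n\hat Y_i .\tag{2.2}$$

As in [20], the empirical log-likelihood ratio is

$$\hat l(\theta)=-2\max\Big\{\sum_i\log(nw_i):\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_i\hat Y_i=\theta\Big\}.$$

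Let $\mu$ be the law of $Z$. Put $\nu(dz)=p(z)\mu(dz)$ and $Gf=\int K(z,\cdot)f(z)\,\nu(dz)$. Taking expectations in (2.1) gives

$$b-E\hat b_i=(1-\eta G)^{i-1}b,\qquad a-E\hat a_i=(1-\eta G)^{n-i}a .\tag{2.3}$$

It follows that $E\hat\theta-\theta=-\int a\,(1-\eta G)^{n-1}b\,d\nu$ exactly.

Let $\{I\}$ be a countable measurable partition of the covariate space into *blocks*, such that $K(z,z')=0$ when $z$ and $z'$ lie in different blocks. A single block is allowed. Define the approximation errors

$$e_I(f,N)^2=\inf_{h\in H}\Big\{\int_I(f-h)^2d\nu+\frac{\|h\|_H^2}{N}\Big\},$$

$$\Delta_1(N)=\sum_I\{e_I(a,N)^2+e_I(b,N)^2\},\qquad \Delta_2(N)=\sum_Ie_I(a,N)\,e_I(b,N).$$

**Theorem 1.** *Assume that $p\ge1/M$, $\operatorname{var}(Y\mid Z)\le M$ and $EY^2<\infty$. For every covariate distribution and every $n$,*

$$E\Big\{\frac1{\sqrt n}\sum_{i=1}^n(\hat Y_i-Y_i^*)\Big\}^2+\frac1n\sum_{i=1}^nE(\hat Y_i-Y_i^*)^2\le C\big\{n\Delta_2(\eta n)^2+\Delta_1(\eta n)+\eta\big\},\tag{2.4}$$

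*where $C$ depends only on $M$.*

**Remark 1.** The imputed values depend on the order of the data. By convexity, (2.4) remains true if each subject's imputed value is averaged over any number of random orderings.

### 2.2. Wilks' theorem under minimal smoothness

From now on we take $n\ge8$, $\eta=1/\log n$, $J=\lceil2\log_2n\rceil$ and

$$K(z,z')=\sum_{j=0}^J\frac{1\{\lfloor2^jz\rfloor=\lfloor2^jz'\rfloor\}}{q\,(j+1)(j+2)}\sum_{|\alpha|\le D/2}\{2^jz\}^\alpha\{2^jz'\}^\alpha .\tag{2.5}$$

The integer part $\lfloor\cdot\rfloor$ and the fractional part $\{\cdot\}$ act coordinatewise, and $q$ is the number of multi-indices with $|\alpha|\le D/2$. The blocks are the unit cubes of the integer lattice. Each update changes $q(J+1)$ coefficients. For fixed $D$, all the $\hat Y_i$ are therefore found with $O(n\log n)$ arithmetic operations and table look-ups.

For a nonincreasing function $\tau$, let $\mathcal P(\tau)$ be the set of laws satisfying (C1)–(C3) of Appendix A. These conditions require a lower bound on $p$ and on $V$, bounded conditional third moments of the errors, Hölder orders $r,s>0$ with $r+s>D/2$, and $P(\|Z\|>R)\le\tau(R)$.

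Let $\mathcal N$ be a standard normal variable. We call an estimator $\hat\theta$ *uniformly efficient* if

$$\sup_{\mathcal P(\tau)}\sup_x\big|P\{\sqrt{n/V}(\hat\theta-\theta)\le x\}-P(\mathcal N\le x)\big|\to0 .$$

We say that a statistic $\hat l(\cdot)$ has the *uniform Wilks property* if, for every $A<\infty$,

$$\sup_{\mathcal P(\tau)}\sup_{|t|\le A}\sup_x\big|P\{\hat l(\theta+t\sqrt{V/n})\le x\}-P\{(\mathcal N+t)^2\le x\}\big|\to0 .$$

The case $t=0$ is the $\chi_1^2$ limit. It gives the confidence interval $\{\theta':\hat l(\theta')\le\chi_1^2(1-\alpha)\}$. The other values of $t$ say that the associated test has efficient local power.

**Theorem 2.** *Assume (C1)–(C3), with $\tau(R)=O(R^{-k})$ for some $k>D$. Then $\hat\theta$ is uniformly efficient and $\hat l$ has the uniform Wilks property.*

The law of $Z$ may have atoms, singular components, holes and unbounded support.

**Remark 2.** Suppose that, for some $D_0\in[1,D]$ and all $j$, each unit cube contains at most $M2^{jD_0}$ dyadic cubes of side $2^{-j}$ with positive probability. Then $r+s>D_0/2$ suffices in Theorems 2, 3 and 5, with no change to the procedures. See the proof of Lemma 3.

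## 3. The exact tail condition

### 3.1. Extrapolated imputation

With heavier tails, the main bias comes from unit cubes that contain very few observations. On those cubes we use a signed combination of the iterates of a forward pass. It reduces the bias as if the sample had size $n\log n$.

For an integer $L\ge1$, let $F_L$ be the Fejér polynomial of degree $L-1$, defined by

$$F_L(\sin^2u)=\frac{\sin^2(Lu)}{L^2\sin^2u}.$$

It satisfies

$$F_L(0)=1,\qquad 0\le F_L(x)\le\min\{1,(L^2x)^{-1}\}\quad(0<x\le1).\tag{3.1}$$

Take $L=\lceil(\log n)/100\rceil$, and define coefficients $c_l$ by $yF_L(1-y)=\sum_{l=1}^Lc_ly^l$.

Set aside $n_0=\lceil n^{9/10}\rceil$ observations. Let $\mathcal L$ be the union of the unit cubes containing none of their covariates. Number the remaining observations $1,\dots,n_1$, and compute $\hat Y_1,\dots,\hat Y_{n_1}$ from them by (2.2).

Next run the forward recursion on the first half of these observations with step size $1/2$, and call its iterates $\tilde b_i$. With $m=\lfloor n_1/(2L)\rfloor$, put

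$$\tilde b=\sum_{l=1}^Lc_l\,\tilde b_{lm+1}.$$

Let $\tilde\theta$ be the average of $\tilde b(Z_i)1_{\mathcal L}(Z_i)$ over $n_1/2<i\le n_1$. The new imputed values are

$$\check Y_i=\hat Y_i\,1_{\mathcal L^c}(Z_i)+\tilde\theta,\qquad1\le i\le n_1 .$$

Let $\check\theta$ be their mean and $\check l$ their empirical log-likelihood ratio.

**Theorem 3.** *Assume (C1)–(C3).*

*(a) If $\tau(R)=o(R^{-D}\log R)$, then $\check\theta$ is uniformly efficient and $\check l$ has the uniform Wilks property.*

*(b) If $\tau(R)=O(R^{-D}\log R)$, then $\sup_{\mathcal P(\tau)}E|\check\theta-\theta|=O(n^{-1/2})$.*

*(c) If $\tau(R)=O(R^{-k})$ with $0<k<D$, then $\sup_{\mathcal P(\tau)}E|\check\theta-\theta|=O\{(n\log n)^{-k/(D+k)}\}$.*

### 3.2. Lower bounds

Each part of Theorem 3 is sharp. Let $\mathcal R_n(\tau)$ be the infimum, over all estimators, of the largest mean absolute error on $\mathcal P(\tau)$. Put

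$$\tau^*=\limsup_{R\to\infty}\frac{R^D\tau(R)}{\log R}.$$

**Theorem 4.** *Let $\mathcal P(\tau)$ be defined by (C1)–(C3).*

*(a) If $\tau^*>0$, then no estimator is uniformly efficient and no statistic has the uniform Wilks property.*

*(b) If $\tau^*=\infty$, then $\limsup_n\sqrt n\,\mathcal R_n(\tau)=\infty$.*

*(c) If $\tau(R)\ge cR^{-k}$ with $c>0$ and $0<k<D$, then $\liminf_n(n\log n)^{k/(D+k)}\mathcal R_n(\tau)>0$.*

**Remark 3.** The tail boundary is the same for all $r,s>0$ with $r+s>D/2$. The laws used in the proof have binary responses and infinitely differentiable covariate densities, so the obstruction does not come from singular distributions.

## 4. Empirical likelihood for the regression coefficients

Consider the partially linear model

$$Y=X^{\mathsf T}\beta+g(T)+\varepsilon,\qquad E(\varepsilon\mid X,T)=0,$$

where $X\in\mathbb R^d$, $T\in\mathbb R^D$ and $Y$ is missing at random given $(X,T)$. Put $g_1(t)=E(X\mid T=t,\delta=1)$.

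Apply the first recursion in (2.1), with covariate $T$, to $Y$ and to each component of $X$. Call the fits $\hat g_{2i}$ and $\hat g_{1i}$. Apply the same recursion to $X$ in reverse order, and call the fit based on observations $i+1,\dots,n$ by the name $\check g_{1i}$. Define

$$\hat\xi_i(\beta)=\delta_i\{X_i-\check g_{1i}(T_i)\}\big[Y_i-\hat g_{2i}(T_i)-\{X_i-\hat g_{1i}(T_i)\}^{\mathsf T}\beta\big].$$

These are the complete-case estimating functions of [20], with the kernel smoothers replaced by passes in opposite directions. Let $\hat R(\beta)$ be the empirical log-likelihood ratio for the constraint $\sum_iw_i\hat\xi_i(\beta)=0$, and let $\hat\beta$ solve $\sum_i\hat\xi_i(\beta)=0$.

**Theorem 5.** *Assume (C4) of Appendix A. In particular, $g_1$ and $g$ have Hölder orders $r,s>0$ with $r+s>D/2$, and $E\|T\|^k<\infty$ for some $k>D$. Then, at the true $\beta$,*

$$\hat R(\beta)\xrightarrow{d}\chi_d^2,\qquad\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,A^{-1}BA^{-1}),$$

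*where $A$ and $B$ are defined in (C4).*

This theorem needs neither a density for $T$ nor a lower bound on the selection probability.

## 5. Concluding remarks

When $p$ is bounded below and $r+s>D/2$, efficient inference on the response mean requires only a tail bound on the covariates, and we have found that bound exactly. Its necessity concerns uniform inference over a tail class. It does not exclude faster rates when more is known about the covariate distribution.

We have not treated the boundary $r+s=D/2$, or inference on $\theta$ when $p$ approaches zero. We report no numerical study. The constants in Section 3.1 were chosen to keep the proof short, and that estimator serves to locate the boundary. The simpler procedure of Section 2 covers every distribution with slightly more than $D$ moments.

## Appendix A

For vectors, $\|\cdot\|$ is the maximum norm. The Hölder ball $\mathcal H^r(M)$ consists of the functions on $\mathbb R^D$ whose partial derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $M$, and whose derivatives of the last of these orders are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $M$. Fix $M\ge3$ and $r,s>0$ with $r+s>D/2$. The letter $C$ denotes constants that do not depend on $n$ or on the law within the class considered.

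**(C1)** $p\ge1/M$, $E\{|Y-b(Z)|^3\mid Z\}\le M$ and $V\ge1/M$.

**(C2)** $p\in\mathcal H^r(M)$ and $b\in\mathcal H^s(M)$.

**(C3)** $P(\|Z\|>R)\le\tau(R)$ for all $R\ge1$.

**(C4)** In the model of Section 4, the components of $g_1$ have versions in $\mathcal H^r(M)$, $g\in\mathcal H^s(M)$, and $E\|T\|^k<\infty$ for some $k>D$. With $\tilde X=X-g_1(T)$, we have $E(\|\tilde X\|^2+\varepsilon^2\mid T,\delta=1)\le M$. The matrices $A=E(\delta\tilde X\tilde X^{\mathsf T})$ and $B=E(\delta\tilde X\tilde X^{\mathsf T}\varepsilon^2)$ are finite and positive definite.

**Remark 4.** Under (C1) and (C2), $a\in\mathcal H^r(C)$. Only (C3) restricts the shape of the covariate distribution.

The first two lemmas cover $\theta$ and $\beta$ together. Let $O_i=(Z_i,\delta_i,U_i,W_i)$ be i.i.d., and put $p(z)=P(\delta=1\mid Z=z)$ and $\nu=p\mu$. Let $|a|\le M$ and $b\in L^2(\nu)$. Assume that $\epsilon^a=U-\delta a(Z)$ and $\epsilon^b=W-\delta b(Z)$ each satisfy

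$$E(\epsilon\mid Z)=0,\qquad E(\epsilon^2\mid Z)\le M^2p(Z).\tag{A.1}$$

We allow a complex step size $\zeta$ with $|\zeta-\eta|\le\eta/4$, and we complexify $H$. Write $K_i=K(Z_i,\cdot)$ and $A_if=f-\zeta\delta_if(Z_i)K_i$. Each $A_i$ is symmetric for the bilinear extension $[\cdot,\cdot]$ of the inner product of $H$. Starting from $\hat b_1=\hat a_n=0$, put

$$\begin{gathered}
\hat b_{i+1}=A_i\hat b_i+\zeta W_iK_i,\qquad\hat a_{i-1}=A_i\hat a_i+\zeta U_iK_i,\\
\hat Y_i=\hat a_i(Z_i)W_i+\hat b_i(Z_i)U_i-\delta_i\hat a_i(Z_i)\hat b_i(Z_i).
\end{gathered}\tag{A.2}$$

Define $Y_i^*$ by the same formula with $a,b$ in place of $\hat a_i,\hat b_i$. The identities (2.3) hold with $\zeta$ in place of $\eta$.

We use three elementary facts.

First, multiplication by $1_I$ is an orthogonal projection of $H$ that commutes with $A_i$ and $G$. Hence multiplying $\delta,U,W$ by the indicator of a union of blocks preserves (A.1) and multiplies the fits by that indicator. We call this *localization*.

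Second, let $x\in H$, let $v$ be real, and put $x'=x+\zeta\delta\{v-x(z)\}K(z,\cdot)$. Then

$$\|x'\|_H^2\le\|x\|_H^2-\tfrac13\eta\delta|x(z)|^2+20\eta\delta v^2 .\tag{A.3}$$

Indeed, $2\operatorname{Re}\zeta-|\zeta|^2\ge2\eta/3$, $2(|\zeta|+|\zeta|^2)\le5\eta$ and $|\zeta|^2\le\eta$. Expanding the square bounds the increase by $\eta\delta\{-\tfrac23|x(z)|^2+5|v||x(z)|+v^2\}$, which gives (A.3).

Third, $G$ is self-adjoint on $L^2(\nu)$ with spectrum in $[0,1]$. Solving the ridge problem that defines $e_I$ gives $e_I(f,N)^2=\int_If\,(1+NG)^{-1}f\,d\nu$. Let $\phi$ be a polynomial with $|\phi(\lambda)|\le(1+N\lambda)^{-1}$ on $[0,1]$. The spectral theorem and the Cauchy–Schwarz inequality then give

$$\Big|\int_Ia\,\phi(G)b\,d\nu\Big|\le e_I(a,N)\,e_I(b,N).\tag{A.4}$$

**Lemma 1.** *Assume (A.1). We can write $\hat b_i=\hat b_i^0+\hat b_i^1$ so that, for all $i$, $z$ and $I$,*

$$E|\hat b_i^1(z)|^2\le C\eta,\qquad\sum_{i=1}^nE\int_I|\hat b_i^0-b|^2d\nu\le Cn\,e_I(b,\eta n)^2,$$

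$$E\|1_I\hat b_i^0\|_H^2\le C\eta n\,e_I(b,\eta n)^2 .$$

*The same holds for $\hat a_i$ and $a$. The constant depends only on $M$.*

**Proof.** Let $\hat b_i^0$ and $\hat b_i^1$ be the fits with $W$ replaced by $\delta b(Z)$ and by $\epsilon^b$, respectively. By the symmetry of the $A_j$,

$$\hat b_i^1(z)=\zeta\sum_{j<i}\epsilon_j^b\,x_j(Z_j),\qquad x_j=A_{j+1}\cdots A_{i-1}K(z,\cdot).$$

The function $x_j$ depends only on observations later than $j$. The summands are therefore reverse martingale differences, and (A.1) gives

$$E|\hat b_i^1(z)|^2\le|\zeta|^2M^2\sum_{j<i}E\,\delta_j|x_j(Z_j)|^2.$$

Since $x_{j-1}=A_jx_j$, summing (A.3) with $v=0$ gives $\sum_j\delta_j|x_j(Z_j)|^2\le3/\eta$. This proves the first bound.

Now localize to $I$ and take $h\in H$ supported on $I$. Apply (A.3) to $y_j=1_I\hat b_j^0-h$ with $v=b(Z_j)-h(Z_j)$. Summing and taking expectations gives, for $i\le n+1$,

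$$E\|y_i\|_H^2+\frac\eta3\sum_{j<i}E\int_I|y_j|^2d\nu\le\|h\|_H^2+20\eta n\int_I(b-h)^2d\nu .$$

The other two bounds follow from the triangle inequality and minimization over $h$. Reversing the order of the data gives the result for $\hat a_i$. □

**Lemma 2.** *Assume (A.1). Then (2.4) holds for the variables (A.2) with $\zeta=\eta$.*

**Proof.** *Step 1: individual imputed values.* With all functions evaluated at $Z_i$,

$$\hat Y_i-Y_i^*=(\hat a_i-a)\epsilon_i^b+(\hat b_i-b)\epsilon_i^a-\delta_i(\hat a_i-a)(\hat b_i-b).$$

Put $v_i^a(z)=E|\hat a_i(z)-a(z)|^2$ and define $v_i^b$ likewise. Since $\hat a_i$, $\hat b_i$ and $O_i$ are independent,

$$E|\hat Y_i-Y_i^*|^2\le C\int(v_i^a+v_i^b+v_i^av_i^b)\,d\nu .$$

Lemma 1 gives $\sum_i\int(v_i^a+v_i^b)\,d\nu\le Cn\{\Delta_1(\eta n)+\eta\}$. For $z\in I$ and $f\in H$ we have $|f(z)|\le\|1_If\|_H$. So Lemma 1 also gives, on $I$,

$$v_i^a\le C\{1+\eta n\,e_I(a,\eta n)^2\},\qquad v_i^b\le2E|\hat b_i^0-b|^2+C\eta .$$

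Consequently

$$\sum_i\int v_i^av_i^b\,d\nu\le Cn\sum_I\{1+\eta n\,e_I(a,\eta n)^2\}\,e_I(b,\eta n)^2+C\eta\sum_i\int v_i^a\,d\nu .$$

Write $\Omega=n\Delta_2(\eta n)^2+\Delta_1(\eta n)+\eta$. We have shown that, for every $\zeta$ in the disc,

$$\sum_iE|\hat Y_i-Y_i^*|^2\le Cn\Omega.\tag{A.5}$$

*Step 2: an auxiliary statistic.* Put

$$\Gamma(\zeta)=\zeta\sum_{i<j}W_iU_j\,[K_j,A_{j-1}\cdots A_{i+1}K_i]=\sum_jU_j\hat b_j(Z_j)=\sum_iW_i\hat a_i(Z_i),\tag{A.6}$$

and let $Q(\zeta)=\Gamma(\zeta)-\sum_iY_i^*$.

Fix an index $t$. In the double sum, the terms with $j=t$ add up to $U_t\hat b_t(Z_t)$, and those with $i=t$ add up to $W_t\hat a_t(Z_t)$. The terms with $i<t<j$ add up to

$$\zeta^{-1}[\hat a_t,A_t\hat b_t]=\zeta^{-1}[\hat a_t,\hat b_t]-\delta_t\hat a_t(Z_t)\hat b_t(Z_t).$$

Thus $Q-(\hat Y_t-Y_t^*)$ does not depend on $O_t$. The Efron–Stein inequality and (A.5) give $E|Q-EQ|^2\le Cn\Omega$.

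By (2.3),

$$EQ=-\sum_{j=0}^{n-1}\int a\,(1-\zeta G)^jb\,d\nu .$$

For $\lambda\in[0,1]$ we have $|1-\zeta\lambda|\le1-\eta\lambda/3$. Hence $\sum_{j<n}|1-\zeta\lambda|^j\le4n/(1+\eta n\lambda)$, and (A.4) gives $|EQ|\le4n\Delta_2(\eta n)$. Therefore $E|Q(\zeta)|^2\le Cn\Omega$ throughout the disc.

*Step 3: the sum of the imputed values.* Differentiate the double sum in (A.6), and group the terms by the factor $A_t$ that is differentiated. This gives

$$\zeta\Gamma'(\zeta)=\Gamma(\zeta)-\sum_t\delta_t\hat a_t(Z_t)\hat b_t(Z_t).$$

Together with (A.6), this shows that $\sum_i\hat Y_i=\Gamma+\zeta\Gamma'$. At $\zeta=\eta$ we obtain

$$\sum_i(\hat Y_i-Y_i^*)=Q(\eta)+\eta Q'(\eta).$$

Since $Q$ is a polynomial in $\zeta$, Cauchy's formula and Minkowski's inequality give

$$E|\eta Q'(\eta)|^2\le16\sup_{|\zeta-\eta|=\eta/4}E|Q(\zeta)|^2\le Cn\Omega .$$

With (A.5), this proves (2.4). □

Write $\mu_I=\mu(I)$. For $0<\rho<1$ put

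$$\Lambda_\rho(N)=\sum_I\mu_I\min\{1,(N\mu_I)^{-\rho}\}.$$

**Lemma 3.** *Let $K$ be the kernel (2.5).*

*(a) If $f\in\mathcal H^r(M)$, $0<r_1<\min(r,D/2)$ and $N\le n^2$, then*

$$e_I(f,N)^2\le C\mu_I\min\{1,(N\mu_I)^{-2r_1/D}\}.$$

*(b) Assume (C3) with $\tau(R)=O(R^{-k})$, $k>0$. Then $\Lambda_\rho(N)\to0$ as $N\to\infty$. If $\rho>k/(D+k)$, then $\Lambda_\rho(N)=O(N^{-k/(D+k)})$.*

*(c) Assume (C3) with $\tau(R)=O(R^{-D}\log R)$, and let $\rho>1/2$. Then $\Lambda_\rho(N)=O\{(N^{-1}\log N)^{1/2}\}$. The same is true with $o$ in both places.*

*The bounds are uniform in $\mu$.*

**Proof.** (a) If $N\mu_I<1$, take $h=0$. Otherwise choose $r_2$ with $r_1<r_2<\min(r,D/2)$. On each dyadic subcube of $I$ of side $2^{-j}$, let $f_j$ be the Taylor polynomial of $f$ of degree $\lceil r_2\rceil-1$ at the lower corner. Put $f_{-1}=0$.

Then $|f-f_j|\le C2^{-jr_2}$ on $I$. The coefficients of $f_j-f_{j-1}$ in the monomials $\{2^jz\}^\alpha$ are therefore at most $C2^{-jr_2}$. The feature expansion (2.5) gives, for $l\le J$,

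$$\|f_l\|_H^2\le C\sum_{j\le l}(j+1)^22^{j(D-2r_2)}\le C2^{l(D-2r_1)}.$$

Since $\nu\le\mu$, it follows that $e_I(f,N)^2\le C2^{-2lr_1}(\mu_I+2^{lD}/N)$. Take the largest $l$ with $2^{lD}\le N\mu_I$.

For Remark 2, take $r_2<\min(r,D_0/2)$ and discard the coefficients on subcubes of probability zero. The same calculation then holds with $D_0$ in place of $D$.

(b) Consider the unit cubes contained in $\{\|z\|>2^j\}$ but not in $\{\|z\|>2^{j+1}\}$. There are at most $C2^{jD}$ of them, and their total mass is at most $\tau(2^j)$. Hölder's inequality gives

$$\Lambda_\rho(N)\le CN^{-\rho}+C\sum_{j\ge0}\min\big\{\tau(2^j),\ \tau(2^j)^{1-\rho}(2^{jD}/N)^\rho\big\}.\tag{A.7}$$

The first claim follows by dominated convergence. For the second, split the sum at $2^{j(D+k)}=N$. Both parts are geometric sums of order $N^{-k/(D+k)}$.

(c) Suppose that $\tau(R)\le cR^{-D}\log R$ for $R\ge R_0$. Define $R_N$ by $R_N^{2D}=cN\log N$, and let $N$ be large. In (A.7), the terms with $2^j<R_0$ contribute $O(N^{-\rho})$. The others contribute at most

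$$C(c\log N)^{1-\rho}R_N^{D(2\rho-1)}N^{-\rho}+CcR_N^{-D}\log N\le C(cN^{-1}\log N)^{1/2},$$

where $C$ does not depend on $c$. Both claims follow. □

Because $r,s>0$ and $r+s>D/2$, we can fix $0<r_1<\min(r,D/2)$ and $0<s_1<\min(s,D/2)$ with $\rho=(r_1+s_1)/D\in(1/2,1)$. Write $\Lambda=\Lambda_\rho$. For $N\le n^2$, Lemma 3(a) gives

$$e_I(a,N)\,e_I(b,N)\le C\mu_I\min\{1,(N\mu_I)^{-\rho}\},\qquad\Delta_2(N)\le C\Lambda(N).\tag{A.8}$$

By Lemma 3(a) and (b), $\Delta_1(\eta n)\to0$ uniformly under any polynomial tail bound.

**Lemma 4.** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors. Assume that $\|\xi_1\|^2$ is uniformly integrable in $n$ and that the covariance $\Sigma_n$ has eigenvalues bounded away from zero. Suppose that*

$$n^{-1/2}\sum_i(\hat\xi_i-\xi_i)=t_n+o_P(1),\qquad n^{-1}\sum_i\|\hat\xi_i-\xi_i\|^2=o_P(1),$$

*where $t_n$ is bounded. Then the empirical log-likelihood ratio for $\sum_iw_i\hat\xi_i=0$ equals $S_n^{\mathsf T}\Sigma_n^{-1}S_n+o_P(1)$, where $S_n=n^{-1/2}\sum_i\xi_i+t_n$.*

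**Proof.** The assumptions imply

$$\max_i\|\hat\xi_i\|=o_P(\sqrt n),\qquad n^{-1}\sum_i\hat\xi_i\hat\xi_i^{\mathsf T}=\Sigma_n+o_P(1),\qquad n^{-1/2}\sum_i\hat\xi_i=S_n+o_P(1).$$

If a unit vector $u$ satisfies $u^{\mathsf T}\hat\xi_i\ge0$ for all $i$, then

$$n^{-1}\sum_i(u^{\mathsf T}\hat\xi_i)^2\le C\max_i\|\hat\xi_i\|\,\Big\|n^{-1}\sum_i\hat\xi_i\Big\|=o_P(1).$$

Hence zero is interior to the convex hull with probability tending to one. Owen's expansion of the Lagrange multiplier [13] uses only these facts and gives the result; see also [7, Theorem 2.1]. □

**Lemma 5.** *Let $n\to\infty$ along a sequence, and in this lemma put $L=\lceil4\log n\rceil$. Suppose that $R_n\ge4$ and $\varepsilon_n$ satisfy*

$$\varepsilon_n\le\min\{\tau(R_n),R_n^D/(nL)\},\qquad\varepsilon_nL\to0,\qquad\liminf\sqrt n\,\varepsilon_n>0 .$$

*Then there are priors $\Pi_+,\Pi_-$ and numbers $\theta_n\in[c_0\varepsilon_n,\varepsilon_n]$, where $c_0>0$ depends only on $D,r,s$, such that:*

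*(i) $\Pi_\pm\{\mathcal P(\tau)\}\to1$, and $1/3\le V\le4$ under both priors;*

*(ii) $\theta=\pm\theta_n+o_P(n^{-1/2})$ under $\Pi_\pm$;*

*(iii) the total variation distance between the two mixture laws of the observed sample tends to zero.*

**Proof.** *Step 1: matching moments.* For $0\le i\le2L$ put $t_i=(L/40)\sin^2\{i\pi/(4L)\}$. Put $f_i=F_L(40t_i/L)$, except that $f_0$ and $f_{2L}$ are halved.

By discrete orthogonality of cosines, the alternating sum over these nodes, with halved end terms, annihilates every polynomial of degree less than $2L$. Applying this to $t^jF_L(40t/L)$ gives

$$\sum_{i\ge1}(-1)^{i+1}f_i=\tfrac12,\qquad\sum_{i\ge1}(-1)^{i+1}f_it_i^j=0\quad(1\le j\le L).$$

For $i\ge1$ we have $f_i\le4/i^2$ and $t_i\ge1/(160L)$. Put $\lambda=1/(1280L)$. Let $x$ equal $t_i$ with probability $\lambda f_i/t_i$ for $i\ge1$, and zero otherwise. These probabilities sum to less than one. With $\chi(t_i)=(-1)^{i+1}$ for $i\ge1$ and $\chi(0)=0$, we obtain

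$$Ex\le7\lambda,\quad Ex^2\le C,\quad E\{\chi(x)x\}=\lambda/2,\quad E\{\chi(x)x^j\}=0\quad(2\le j\le L+1).\tag{A.9}$$

Under $\Pi_\pm$, given $x$, draw $(\sigma,\sigma')\in\{-1,1\}^2$ with probabilities $\{1\pm\chi(x)\sigma\sigma'\}/4$.

*Step 2: the laws.* Put $S=\lfloor\varepsilon_nnL\rfloor\le R_n^D$. Choose distinct nonzero lattice points $z_1,\dots,z_S$ with $\|z_l\|\le R_n-1$. Draw independent copies $(x_l,\sigma_l,\sigma_l')$ of $(x,\sigma,\sigma')$.

Let $\psi$ be a smooth function with values in $[0,1]$, equal to one on $\{\|z\|\le1/4\}$ and supported in $\{\|z\|<1/2\}$. Take $Y\in\{-1,1\}$ and

$$a(z)=2+\gamma\sum_l\sigma_l\psi(z-z_l),\qquad b(z)=\gamma\sum_l\sigma_l'\psi(z-z_l).$$

For a small constant $\gamma\le1/2$, conditions (C1) and (C2) hold and $1/3\le V\le4$.

Let $f$ be a smooth density supported in $\{\|z\|\le1/4\}$. Give $Z$ the density

$$\frac{f(z)+\sum_l\omega_lf(z-z_l)}{1+\omega},\qquad\omega_l=\frac{x_l(2+\gamma\sigma_l)}{2n},\quad\omega=\sum_l\omega_l .$$

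Then $\theta=\gamma\sum_l\omega_l\sigma_l'/(1+\omega)$. By (A.9), the numerator has mean $\pm\gamma^2S\lambda/(4n)$, and $E\omega\le\varepsilon_n/100$. Both the numerator and $\omega$ have variance at most $CS/n^2=o(1/n)$. This gives (ii) with

$$\theta_n=\frac{\gamma^2S\lambda}{4n(1+E\omega)}.$$

It also shows that $\omega\le\varepsilon_n\le\tau(R_n)$ with probability tending to one. On that event (C3) holds, because $\tau$ is nonincreasing and $\|Z\|\le R_n$. This proves (i).

*Step 3: the distance.* Draw a sample whose size is Poisson with mean $2n(1+\omega)$. It has at least $n$ members with probability tending to one, uniformly in the parameters. It is therefore enough to compare the Poisson experiments.

The data near the origin have the same law under both priors. The sites $z_l$ are independent, and the positions within a site carry no information. At one site, the numbers of missing, positive and negative responses are conditionally independent Poisson variables with means

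$$x(1+\gamma\sigma),\qquad x(1+\gamma\sigma')/2,\qquad x(1-\gamma\sigma')/2 .$$

Expand the probability of a count vector $v$ in powers of $x$ as $\sum_jq_{v,j}(\sigma,\sigma')x^j$. The total mean is at most $3x$, so $\sum_v|q_{v,j}|\le6^j/j!$. The two mixture probabilities of $v$ differ by

$$\frac12\sum_jE\{\chi(x)x^j\}\sum_{\sigma,\sigma'}\sigma\sigma'q_{v,j}(\sigma,\sigma').$$

For $j\le1$ the inner sum vanishes, since $q_{v,j}$ depends on at most one of the signs. The terms with $2\le j\le L+1$ vanish by (A.9). As $x\le L/40$, the distance for one site is at most

$$\sum_{j>L}\frac{(6L/40)^j}{j!}\le2^{-L}.$$

Since $S2^{-L}\to0$, (iii) follows. □

**Proof of Theorem 1.** Take $U=1$ and $W=\delta Y$. Missingness at random gives the mean conditions in (A.1). The conditional second moments are $(1-p)/p\le M^2p$ and $p\operatorname{var}(Y\mid Z)\le Mp$. Now apply Lemma 2. □

**Proof of Theorem 2.** Decrease $k$ if necessary so that $1/2<k/(D+k)<\rho$. By (A.8) and Lemma 3(b), the right side of (2.4) tends to zero uniformly on $\mathcal P(\tau)$. The $Y_i^*$ have bounded third moments and variance at least $1/M$. Lyapunov's theorem therefore gives uniform efficiency.

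Along any sequence of laws and any bounded sequence of values $t$, apply Lemma 4 with $\xi_i=Y_i^*-\theta$ and $\hat\xi_i=\hat Y_i-\theta-t\sqrt{V/n}$. This gives the uniform Wilks property. □

**Proof of Theorem 3.** We first condition on the $n_0$ observations that were set aside. Put

$$\pi_0=\mu(\mathcal L),\qquad w=\sup_{I\subset\mathcal L}\mu_I,\qquad\theta_{\mathcal L}=\int_{\mathcal L}b\,d\mu .$$

Unconditionally, $E\pi_0\le\sum_I\mu_Ie^{-n_0\mu_I}\le\Lambda(n_0)$. At most $n$ cubes have mass above $4\log n/n_0$, so $P(w>4\log n/n_0)\le n^{-3}$.

*Step 1: the complement of $\mathcal L$.* Apply Lemma 2 localized to $\mathcal L^c$. This replaces $\Delta_2$ by

$$\Delta_2'=\sum_{I\not\subset\mathcal L}e_I(a,\eta n_1)\,e_I(b,\eta n_1).$$

Since $P(I\not\subset\mathcal L)\le\min(1,n_0\mu_I)$, (A.8) gives

$$E\Delta_2'\le C\{n_0/(\eta n)\}^\rho\Lambda(n_0).\tag{A.10}$$

*Step 2: the bias of $\tilde\theta$.* We have $\sum_lc_l=1$. By (2.3), the conditional bias for $\theta_{\mathcal L}$ is $-\int_{\mathcal L}a\,\phi(G)b\,d\nu$, where

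$$\phi(\lambda)=yF_L(1-y),\qquad y=(1-\lambda/2)^m\le(1+m\lambda/2)^{-1}.$$

By (3.1),

$$0\le\phi(\lambda)\le\frac{2y}{1+L^2(1-y)}\le\frac2{1+N\lambda},\qquad N=\frac{L^2m}2\asymp n\log n .$$

By (A.4) and (A.8), the absolute bias is at most $C\Lambda(N)$.

*Step 3: the variance of $\tilde\theta$.* Fix $t\le Lm+1$. Sum (A.3), localized to $\mathcal L$, with $\zeta=\eta=1/2$ and $v=Y_j$. Since $E(Y^2\mid Z)\le C$, this gives

$$E\|1_{\mathcal L}\tilde b_t\|_H^2+\sum_{j<t}E\big[\delta_j1_{\mathcal L}(Z_j)\{Y_j-\tilde b_j(Z_j)\}^2\big]\le Cn\pi_0.\tag{A.11}$$

Consider the average of $1_{\mathcal L}\tilde b_t$ over the second half of the data. Given the first half, its variance is at most

$$\frac Cn\int_{\mathcal L}\tilde b_t^2\,d\mu\le\frac{Cw}n\|1_{\mathcal L}\tilde b_t\|_H^2,$$

which has expectation at most $Cw\pi_0$. Its mean given the first half is $[u,\tilde b_t]$, where $u=\int_{\mathcal L}K(z,\cdot)\,\mu(dz)$.

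On $H$, the operator $G$ is self-adjoint with spectrum in $[0,1]$. The $j$th martingale increment of $[u,\tilde b_t]$ is therefore the conditionally centred version of

$$\tfrac12\delta_j\{Y_j-\tilde b_j(Z_j)\}\,u_j(Z_j),\qquad u_j=(1-G/2)^{t-1-j}u .$$

The function $u_j$ vanishes off $\mathcal L$. On a cube $I\subset\mathcal L$ it satisfies $|u_j|\le\|1_Iu\|_H\le\mu_I\le w$. By (A.11), $\operatorname{var}[u,\tilde b_t]\le Cnw^2\pi_0$.

It remains to bound the coefficients. We have $F_L(1-y)=L^{-2}\mathcal U_{L-1}(\sqrt y)^2$, where $\mathcal U_j$ is the Chebyshev polynomial of the second kind. Its recurrence shows that the absolute coefficients of $\mathcal U_j$ sum to at most $3^j$. Thus

$$\Big(\sum_l|c_l|\Big)^2\le81^L\le Cn^{1/20}.$$

The conditional variance of $\tilde\theta$ is therefore at most $Cn^{1/20}(w+nw^2)\pi_0$. Its expectation is at most $Cn^{-3/4}(\log n)^2\Lambda(n_0)+o(1/n)$.

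*Step 4: conclusion.* Let $\bar Y^*$ be the mean of $Y_1^*,\dots,Y_{n_1}^*$. Then

$$\check\theta-\bar Y^*=\frac1{n_1}\sum_i1_{\mathcal L^c}(Z_i)(\hat Y_i-Y_i^*)+(\tilde\theta-\theta_{\mathcal L})-\frac1{n_1}\sum_i\{1_{\mathcal L}(Z_i)Y_i^*-\theta_{\mathcal L}\}.$$

The last term has second moment at most $CE\pi_0/n=o(1/n)$. Steps 1–3 give, uniformly on $\mathcal P(\tau)$,

$$E|\check\theta-\bar Y^*|\le C\Big[\Lambda(N)+\Big(\frac{n_0}{\eta n}\Big)^\rho\Lambda(n_0)+n^{-3/8}(\log n)\Lambda(n_0)^{1/2}\Big]+o(n^{-1/2}).$$

Put $\kappa=1/2$ in cases (a) and (b), and $\kappa=k/(D+k)$ in case (c). By Lemma 3, the second and third terms in the bracket are at most $n^{-\rho/10-9\kappa/10}$ and $n^{-3/8-9\kappa/20}$, up to logarithmic factors. Since $\kappa\le1/2<\rho$, both are smaller than $n^{-\kappa}$ by a power of $n$.

As $N\asymp n\log n$, the first term is $o(n^{-1/2})$ in case (a), $O(n^{-1/2})$ in case (b), and $O\{(n\log n)^{-\kappa}\}$ in case (c). This proves (b), (c) and the efficiency claim in (a).

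In case (a), (A.10) gives $\sqrt n\,\Delta_2'=o_P(1)$. Also $\pi_0=o_P(1)$ and $\tilde\theta=o_P(1)$. The localized form of (2.4) then gives $n_1^{-1}\sum_i(\check Y_i-Y_i^*)^2=o_P(1)$. All these statements are uniform, and $n_1/n\to1$. Lemma 4 yields the uniform Wilks property as in Theorem 2. □

**Proof of Theorem 4.** Whenever Lemma 5 applies, its part (iii) shows that any estimator has the wrong sign with probability at least $1/2-o(1)$ under one of the two mixtures. Parts (i) and (ii) then give $\mathcal R_n(\tau)\ge\theta_n/5$ for large $n$ in the sequence.

For (c), let $L=\lceil4\log n\rceil$ and take $R_n=(nL)^{1/(D+k)}$ and $\varepsilon_n=\min(c,1)(nL)^{-k/(D+k)}$.

Now let $A>0$ satisfy $A^2<\tau^*$. Choose radii $R\to\infty$ with $\tau(R)\ge A^2R^{-D}\log R$, and put $n=\lfloor R^{2D}/(A\log R)^2\rfloor$. Then $L\sim8D\log R$, and Lemma 5 applies along this sequence with

$$\varepsilon_n=\frac{A}{10D\sqrt n}.$$

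If $\tau^*=\infty$, then $A$ is arbitrary, and (b) follows.

For (a), fix such an $A$, so that $\theta_n\asymp n^{-1/2}$. A uniformly efficient estimator would be positive with probability bounded above $1/2$ under $\Pi_+$ and bounded below $1/2$ under $\Pi_-$, by fixed margins. This contradicts Lemma 5(iii).

Suppose instead that a statistic $l$ has the uniform Wilks property. Write $\theta_n=\theta+t\sqrt{V/n}$. Under $\Pi_+$ we have $t=o_P(1)$. Under $\Pi_-$, $t$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. The two mixture probabilities of $\{l(\theta_n)\le1\}$ therefore stay apart, which again contradicts Lemma 5(iii). □

**Proof of Theorem 5.** Fix a component $j$. In Lemma 2 take

$$Z=T,\quad U=\delta X_j,\quad W=\delta(Y-X^{\mathsf T}\beta),\quad a=g_{1,j},\quad b=g,$$

where $g_{1,j}$ is the $j$th component of $g_1$. Missingness at random and (C4) give (A.1). By linearity, the forward fit is $\hat g_{2i}-\hat g_{1i}^{\mathsf T}\beta$.

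The $j$th component of $\hat\xi_i(\beta)$ is $U_iW_i-\hat Y_i$. The $j$th component of $\xi_i=\delta_i\tilde X_i\varepsilon_i$ is $U_iW_i-Y_i^*$. As in Theorem 2, the right side of (2.4) tends to zero. Lemma 4 gives the chi-squared limit, and $n^{-1/2}\sum_i\hat\xi_i(\beta)\xrightarrow{d}N(0,B)$.

By Lemmas 1 and 3, $n^{-1}\sum_i\delta_i\|\hat g_{1i}(T_i)-g_1(T_i)\|^2=o_P(1)$, and likewise for $\check g_{1i}$. Hence

$$\frac1n\sum_i\delta_i\{X_i-\check g_{1i}(T_i)\}\{X_i-\hat g_{1i}(T_i)\}^{\mathsf T}\xrightarrow{P}A .$$

Solving the linear estimating equation gives the limit of $\hat\beta$. □
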